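# How much inflation does a misspecified Gaussian process band need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard rule in Bayesian optimization (BO) queries the minimizer of $\mu_t-\sqrt{\beta_t}\,\sigma_t$, where $\mu_t$ and $\sigma_t$ come from a Gaussian process (GP) posterior. Neiswanger and Ramdas (2021) observed that this rule can stall under a wrong prior, and proposed a wider band. We show that their band has the same form, with $\beta_t$ at least linear in $t$, and we determine how far this multiplier can be lowered. For kernels whose reproducing kernel Hilbert space (RKHS) contains bump functions, the threshold for minimizing every continuous objective is the divergence of $\sum_t\beta_t/t^2$. Thus $t/\log t$ suffices for every such kernel, while $t/\log^{1+\epsilon}t$ fails for some. We also show that the usual logarithmic schedules fail for the usual kernels. With a squared exponential or Matérn-5/2 kernel on an interval, the queries can converge to a non-global minimum of an explicit $C^1$ function.

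## 1. Introduction

In BO, a GP posterior decides where an unknown function $f^*$ is evaluated next. The lower confidence bound rule (GP-LCB) of Srinivas et al. (2010) subtracts $\sqrt{\beta_t}$ posterior standard deviations from the posterior mean and queries the minimizer. The appropriate $\beta_t$ depends on what is assumed:

- if $f^*$ is drawn from the prior, order $\log t$ is enough;
- if $f^*$ lies in the RKHS, the standard choices scale with the information gain;
- if $f^*$ is only continuous, neither analysis applies.

Neiswanger and Ramdas (2021) showed in simulations that GP-LCB can keep querying the wrong point when the prior is misspecified. Their remedy, CS-LCB, uses a regularized prior-posterior ratio. They proved neither that CS-LCB finds the minimum nor that GP-LCB stays stuck. Since $\beta_t\to\infty$, one might expect GP-LCB to recover eventually.

**We find the exact growth of $\beta_t$ that guarantees recovery for every continuous objective, over a broad class of kernels.** It is only logarithmically below the linear growth implicit in CS-LCB. The obstacle is that the posterior mean in an unvisited region can be driven to $+\infty$ by data collected elsewhere.

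**Outline.** Table 1 summarizes the results. Section 2 collects background, and Section 3 derives the threshold. Section 4 treats the kernels and schedules used in practice. Section 5 discusses related work and open questions.

| Multiplier $\beta_t$ | Kernel | Outcome |
|---|---|---|
| at least $ct$, as in CS-LCB | local or squared exponential | always consistent (Theorem 1) |
| $t/\log t$ | local, such as Matérn | always consistent (Theorem 1) |
| $t/\log^{1+\epsilon}t$ | a constructed local kernel | can fail (Theorem 2) |
| $B\log^p t$, $0<p<8$ | squared exponential, or Matérn with $\nu>2$ | can fail (Theorem 3) |

*Table 1: Both failures occur on an interval, for a fixed objective, with probability arbitrarily close to one.*

## 2. Mathematical background

**Gaussian processes.** The domain $\mathcal X$ is a compact metric space. We observe $Y_i=f^*(X_i)+\epsilon_i$ with independent Gaussian noise, rescaled to have variance one. The working prior is centered, with continuous kernel $\kappa$ and RKHS $\mathcal H$. After $t$ observations, $K_t$ is the Gram matrix, $\Gamma_t=\log\det(I+K_t)$, and $\mu_t,\sigma_t^2$ are the posterior mean and variance. Recall that
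$$\sigma_t^2(x)=\sup_{v\in\mathcal H\setminus\{0\}}\frac{v(x)^2}{\|v\|_{\mathcal H}^2+\sum_{i\le t}v(X_i)^2}.\tag{1}$$
The letters $c,C$ denote positive constants that may change between lines.

**Innovations.** Put $\iota_t=(Y_{t+1}-\mu_t(X_{t+1}))/\sqrt{1+\sigma_t^2(X_{t+1})}$. Sequential conditioning gives the following identities for any data:
$$\sum_{t<T}\iota_t^2=Y^\top(I+K_T)^{-1}Y\le\sum_{i\le T}Y_i^2,\qquad \sum_{t<T}\log\big(1+\sigma_t^2(X_{t+1})\big)=\Gamma_T,\tag{2}$$
$$|\mu_{t+1}(x)-\mu_t(x)|=|\iota_t|\sqrt{\sigma_t^2(x)-\sigma_{t+1}^2(x)}.\tag{3}$$
Moreover $\Gamma_T=o(T)$. Indeed, $\mathcal X$ is covered by finitely many cells of diameter $\varepsilon$ in the kernel metric, and $\sigma_t\le\varepsilon+n^{-1/2}$ on a cell with $n$ queries.

**Lower confidence bounds.** An *LCB rule* selects
$$X_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}\varphi_t(x),\qquad \varphi_t=\mu_t-\sqrt{\beta_t}\,\sigma_t.$$
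The multiplier $\beta_t\ge0$ and the tie-breaking may depend on the first $t$ observations. The rule is *consistent* at $f^*$ if $\inf_t f^*(X_t)=\min f^*$ almost surely. For continuous $f^*$, dense queries imply consistency.

**Local kernels.** We call $\kappa$ *local* if, for every nonempty open $U$, some nonzero element of $\mathcal H$ vanishes outside $U$. This is a variant of the no-empty-ball property of Vazquez and Bect (2010). Matérn kernels are local. The squared exponential kernel on an interval is not.

**The prior-posterior ratio.** Neiswanger and Ramdas show that $R_t(f)=\mathrm{GP}_0(f)/\mathrm{GP}_t(f)$ is a nonnegative martingale at $f=f^*$. Their implementation replaces the numerator by the density of a GP with kernel $(1+\gamma)\kappa$, where $\gamma>0$ is a "belief parameter". Call the resulting ratio $\widetilde R_t$. To score a point $x$, CS-LCB evaluates both densities on the grid $(X_1,\dots,X_t,x)$ and minimizes $f(x)$ over $\{f:\widetilde R_t(f)\le1/\alpha\}$.

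## 3. Deriving the threshold

### 3.1 Rewriting the regularized band

We first show that CS-LCB is itself an LCB rule. Its densities require a nonsingular Gram matrix on the grid. On singular grids we use the formula below as the definition.

**Lemma 1.** *CS-LCB is the LCB rule with kernel $\kappa'=(1+1/\gamma)\kappa$ and multiplier*
$$\beta_t=(t+1)\log(1+\gamma)+2\log\tfrac1\alpha+\Gamma_t+Y^\top\big[(I+K_t)^{-1}-(I+K_t')^{-1}\big]Y,$$
*where $K_t'=(1+1/\gamma)K_t$. In particular, $\beta_t\ge t\log(1+\gamma)$.*

*Proof.* Let $K'_G$ be the Gram matrix of $\kappa'$ on the grid. By Bayes' rule,
$$2\log\widetilde R_t(f)=\sum_{i\le t}(Y_i-f(X_i))^2+f^\top (K_G')^{-1}f-Y^\top(I+K_t)^{-1}Y-\Gamma_t-(t+1)\log(1+\gamma).$$
The first two terms equal $Y^\top(I+K'_t)^{-1}Y$ plus the squared Mahalanobis distance of $f$ under the $\kappa'$-posterior. The confidence set is therefore the posterior ellipsoid of squared radius $\beta_t$. Projecting it onto the coordinate $x$ gives the claim. ∎

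### 3.2 Multipliers above the threshold

Both directions of the threshold use the following observation.

**Lemma 2.** *For any LCB rule and any $T\ge2$, some $t\in[T/2,T)$ satisfies*
$$\min_x\varphi_t(x)\ge-C\Big(\frac1T\sum_{i\le T}Y_i^2\Big)^{1/2}-C\sqrt{\beta_t\Gamma_T/T},$$
*where $C$ depends only on an upper bound for $\kappa$.*

*Proof.* By (2), $\sum_{t<T}\mu_t(X_{t+1})^2\le C\sum_{i\le T}Y_i^2$ and $\sum_{t<T}\sigma_t^2(X_{t+1})\le C\Gamma_T$. Some $t\in[T/2,T)$ contributes at most a fraction $6/T$ of both sums. Evaluate $\varphi_t$ at its minimizer $X_{t+1}$. ∎

**Theorem 1.** *Let $f^*$ be continuous. The queries of an LCB rule are almost surely dense in either of the following cases.*

*(a) The kernel is local, and $\beta_t\ge b_t$ for a nondecreasing sequence with $\sum_{t\ge1}b_t/t^2=\infty$.*

*(b) The kernel is squared exponential, $\mathcal X\subset\mathbb R^d$, and $\beta_t\ge c_0t$ for some $c_0>0$.*

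*Proof.* Work on the almost sure event that $\sum_{i\le T}Y_i^2=O(T)$, and let constants depend on the outcome. Suppose a nonempty open set $U$ is never queried.

(a) By locality and (1), some $x\in U$ has $\inf_t\sigma_t(x)>0$. Since $\Gamma_T=o(T)$, Lemma 2 gives, for every large $k$, a round $t\in[2^k,2^{k+1})$ with $\mu_t(x)\ge c\sqrt{b_{2^k}}-C$.

Put $d_j^2=\sigma_{2^j}^2(x)-\sigma_{2^{j+1}}^2(x)$, so that $\sum_jd_j^2<\infty$. By (2), (3) and Cauchy–Schwarz on each dyadic block, $|\mu_t(x)|\le C+C\sum_{j\le k}2^{j/2}d_j$. Hence
$$\sqrt{b_{2^k}/2^k}\le C2^{-k/2}+C\sum_{j\le k}2^{-(k-j)/2}d_j.$$
The right side is square summable by Young's convolution inequality. By monotonicity of $b$, this contradicts $\sum_t b_t/t^2=\infty$.

(b) Fix $x\in U$ and write $\mu_t(x)=\sum_il_iY_i$. The weights satisfy $\sum_il_i^2\le\sigma_t^2(x)$, and $|v(x)-\sum_il_iv(X_i)|\le\|v\|_{\mathcal H}\sigma_t(x)$ for $v\in\mathcal H$. Cauchy–Schwarz in feature space also gives
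$$\Big(\sum_il_i\epsilon_i\Big)^2\le\sigma_t^2(x)\,\epsilon^\top K_t(I+K_t)^{-1}\epsilon=\sigma_t^2(x)\,(\Gamma_t+2\log R_t^0).$$
Here $R_t^0$ is the prior-posterior ratio at zero, computed from the responses $\epsilon_i$. It is a nonnegative martingale, so it is almost surely bounded.

Since $\mathcal H$ is dense in $C(\mathcal X)$, we can choose $v$ with $\|f^*-v\|_\infty\le\sqrt{c_0}/4$. The three bounds then give $|\mu_t(x)|\le C+\frac12\sqrt{\beta_t}\sigma_t(x)$ for large $t$. Lemma 2 and the bound $\Gamma_T=O(\log^{d+1}T)$ (Srinivas et al., 2010, Theorem 5) yield $T\sigma_T^2(x)=O(\log^{d+1}T)$.

Now apply (1) to $y\mapsto\kappa(x,y)(1-|y-x|^2/D^2)^J$, where $D>\operatorname{diam}\mathcal X$. This function is at most $Ce^{-cJ}$ outside $U$. Its norm is at most $(CJ)^J$, because $\kappa(x,\cdot)$ times a monomial of degree $j$ in $y-x$ has norm at most $C^{j+1}\sqrt{j!}$. Taking $J=\lceil(\log\log T)^2\rceil$ gives $T\sigma_T^2(x)\ge ce^{cJ}$, a contradiction. ∎

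In particular, CS-LCB with a Matérn or squared exponential kernel is consistent at every continuous objective. For Matérn kernels, its linear term can be lowered to $t/\log t$.

### 3.3 Constructing an objective below the threshold

The series condition cannot be weakened, even for objectives that the prior can approximate arbitrarily well.

**Theorem 2.** *Let $(b_t)_{t\ge0}$ be positive and nondecreasing, with $\sum_{t\ge1}b_t/t^2<\infty$. Fix $\theta\in(0,1/2)$, $c_0>0$ and $\alpha\in(0,1)$. There is a continuous local kernel on $[0,1]$ with the following property. For every LCB rule with*
$$c_0(1+t)^{2\theta}\le\beta_t\le b_t\quad\text{for all }t,$$
*there is a continuous $f^*$ in the uniform closure of $\mathcal H$ such that*
$$\Pr\big(f^*(X_t)\ge\min f^*+1\ \text{ for all }t\big)\ge1-\alpha.$$

The rule will keep meeting new intervals with shallow dips. Each dip is weak evidence that one shared coefficient is large, and a large value of that coefficient hides the true minimum.

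*Proof.* **The construction.** For $j\ge0$, let $J_j=[2^{-j-1},2^{-j}]$, with midpoint $z_j$ and affine coordinate $u\in[0,1]$. On $J_j$, let $\Lambda_j=2\min(u,1-u)$ and let $B_j$ be a standard Brownian bridge in $u$. Both vanish elsewhere, and the bridges are independent.

Put $w_j=j^{-\theta}$, $t_k=2^{k(1+\theta)}$ and
$$a_k=\sum_{l\ge k}2^{k-l}\,b_{\lceil t_l\rceil}/t_l.$$
The hypothesis on $b$ gives $\sum_ka_k<\infty$. Choose positive $e_k\to0$ with $\sum_ka_k/e_k^4<\infty$. For $2^k\le j<2^{k+1}$, set $k(j)=k$ and $y_j=e_k^{-2}\sqrt{a_k/t_k}$. The sum of $1/w_j$ over this block lies in $[t_k,2t_k]$, so
$$C_1:=\sum_{j\ge1}4y_j^2/w_j<\infty.$$
Define
$$V=\sum_{j\ge1}\sqrt{w_j}B_j,\qquad\psi=-\sum_{j\ge1}y_j\Lambda_j,\qquad\chi=-\sum_{j\ge1}e_{k(j)}\Lambda_j.$$
These are continuous, in the case of $V$ almost surely by Borel–Cantelli.

Let $\xi$ be an independent standard normal variable. Our kernel is the covariance of
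$$V+\xi\psi+\lambda\Lambda_0(\xi+B_0),$$
where $\lambda\in(0,1]$ is chosen last. It is continuous. Its RKHS contains every smooth function compactly supported in the interior of some $J_j$, so it is local.

For now, take the random objective $f^*=V+\chi-H\Lambda_0$, where $H$ is a constant. It vanishes at $0$ and at every endpoint of the $J_j$, so it lies in the closure of $\mathcal H$.

**A good event.** Let $K_t^V$ be the Gram matrix of $V$. For vectors of values at the queries, write $Q_t(v,v')=v^\top(I+K_t^V)^{-1}v'$.

We have $\operatorname{Cov}(V(z_j),V(\cdot))=w_j\Lambda_j/4$. Therefore $N_t:=Q_t(\psi,V+\epsilon)$ is the conditional expectation, given the data, of $-\sum_j4y_jV(z_j)/w_j$. This variable has variance $C_1$.

By Doob's inequality and Gaussian tail bounds, we can choose $H$, independently of $\lambda$ and the rule, so that with probability at least $1-\alpha$,
$$\|V+\chi\|_\infty\le H-1,\qquad\sup_t|N_t|\le H,\qquad|\epsilon_i|\le H\sqrt{\log(i+1)}\ \text{ for all }i.\tag{4}$$
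We show by induction that on this event the interior of $J_0$ is never queried. Assume this for the first $T$ queries. Constants below do not depend on $T$, $\lambda$ or the rule.

**The shared coefficient.** For $t\le T$, the posterior mean of $\xi$ is
$$A_t=\frac{\sum_jy_je_{k(j)}Q_t(\Lambda_j,\Lambda_j)+N_t}{1+Q_t(\psi,\psi)}\ge-H.\tag{5}$$
Let $v_{j,t}\le\sigma_t^2(z_j)$ be the posterior variance of $V(z_j)$ when $\xi$ is known. Then
$$Q_t(\Lambda_j,\Lambda_j)=16\,(w_j/4-v_{j,t})/w_j^2,\tag{6}$$
and hence $Q_t(\psi,\psi)\le C_1$.

Let $\widehat Y$ be the posterior mean under the prior $V$ alone. It minimizes the squared error plus a weighted Dirichlet energy. Clipping at $\pm\max_i|Y_i|$ increases neither term, so $|\widehat Y|\le\max_i|Y_i|$. Thus, for $T\ge2$,
$$\mu_t(z_j)=\widehat Y(z_j)-4A_ty_jv_{j,t}/w_j\le C\sqrt{\log T}.\tag{7}$$

**Many dips are resolved.** Suppose $J_j$ has $n_j$ interior queries. By the sine expansion of the bridge and subadditivity of $\log\det(I+\cdot)$, its contribution to $\log\det(I+K_T^V)$ is at most
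$$\sum_{r\ge1}\log\Big(1+\frac{2w_jn_j}{\pi^2r^2}\Big)\le\min\big(\sqrt{2w_jn_j},\,w_jn_j\big).$$
With $N=\lceil T^{1/(1+\theta)}\rceil$, it follows that
$$\Gamma_T\le\log(1+C_1)+\Big(2T\sum_{j\le N}w_j\Big)^{1/2}+Tw_N\le CN.$$
Lemma 2, (7) and the lower bound on $\beta_t$ now give
$$v_{j,T}\le C\big(T^{-2\theta}\log T+N/T\big)\le Cw_N\quad\text{for every }j.$$
For $j\le cN$ this is at most $w_j/8$, so (6) gives $Q_T(\Lambda_j,\Lambda_j)\ge2/w_j$.

For large $T$, let $k$ be the largest integer with $2^{k+1}\le cN$. Then $T\le t_{k+L}$ for a constant integer $L$, so $b_T\le Ca_kt_k$. Keeping only block $k$ in (5) gives
$$A_T\ge c\,e_k^{-1}\sqrt{a_kt_k}-H\ge c\,e_k^{-1}\sqrt{b_T}-H.$$
Since $e_k\to0$, there is a constant $T_*$ such that $A_T>2\sqrt{b_T}$ whenever $T\ge T_*$.

**The next query.** On $J_0$ we have $\varphi_T\ge\lambda\Lambda_0(A_T-2\sqrt{b_T})$. If $T\ge T_*$, this is positive in the interior of $J_0$, whereas $\varphi_T(0)=0$.

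If $T<T_*$, some $J_j$ with $1\le j\le T_*$ has no interior query. On that interval, $\varphi_T\le Hy_j\Lambda_j-\sqrt{c_0w_ju(1-u)}$. Taking $u$ small shows that $\min\varphi_T\le-c$. Choose $\lambda$ so that $\lambda(H+2\sqrt{b_{T_*}})<c$.

In both cases $X_{T+1}$ avoids the interior of $J_0$, which completes the induction. By Fubini's theorem, some fixed continuous realization of $V$ gives (4) probability at least $1-\alpha$. The resulting $f^*$ has minimum $-H$ and is at least $1-H$ outside the interior of $J_0$. ∎

Together, Theorems 1 and 2 give an exact criterion. A nondecreasing schedule that grows at least like some positive power of $t$ is consistent for all local kernels and all continuous objectives **if and only if $\sum_t\beta_t/t^2=\infty$.**

## 4. Standard kernels and practical schedules

The kernel of Theorem 2 was built for the purpose. We now fix a standard kernel, with arbitrary hyperparameters, and construct only the objective.

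### 4.1 The example

Let $\mathcal X$ be a compact interval containing $[-r,r]$, where $0<r<1$. Let $\kappa(x,x')=k(x-x')$, where
$$k(x)=\int_0^\infty e^{-\tau x^2/2}\,\pi(d\tau),\qquad\int\tau^{2+\varsigma}\,\pi(d\tau)<\infty,$$
for a finite nonzero measure $\pi$ on $(0,\infty)$ and some $\varsigma\in(0,1]$. This includes the squared exponential and rational quadratic kernels, and Matérn kernels with $\nu>2$. Since $\varphi_0$ is constant, we may start at $X_1=0$.

**Theorem 3.** *Let $\beta_t$ be deterministic, with $\beta_t\sim\bar\beta_t:=B\log^pt$ for some $B>0$ and $0<p<8$. Fix $a$ with $p/2<a<4(p+1)/9$, and fix $\alpha\in(0,1)$. For all sufficiently large $M$, if*
$$f^*(x)=\frac{2M\,k(x)}{k''(0)}+F(x)\quad\text{on }[-r,r],\qquad F(x)=x^2\log^a\frac1{|x|},$$
*then, with probability at least $1-\alpha$, every query lies in $[-r,r]$ and $X_t\to0$.*

The objective is unrestricted outside $[-r,r]$. It can therefore be $C^1$ everywhere, smooth away from $0$, and have an arbitrarily deep minimum elsewhere.

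The range of $p$ covers the Bayesian schedule of Srinivas et al. ($p=1$). With the usual $\log^2t$ information bound for the squared exponential kernel, it also covers their RKHS schedule ($p=5$) and that of Chowdhury and Gopalan (2017) ($p=2$).

Starting at the minimizer of a negative multiple of $k$ is an idea of Yarotsky (2013). The term $F$ is what makes the trap permanent here. As the queries approach $0$, they see a curvature that grows faster than $\sqrt{\beta_t}$, and the posterior mean extrapolates that curvature across the whole domain.

### 4.2 The shape of the acquisition function

In the rest of this section, $o(1)$ denotes a quantity bounded by a deterministic function of $M$ that tends to zero. This bound is **uniform in time**. Constants do not depend on $M$ or $t$.

**Decomposing the kernel.** Put
$$\phi_0=k/k(0),\qquad\phi_1=k'/k''(0),\qquad\lambda_0=1/k(0),\qquad\lambda_1=-1/k''(0).$$
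Then $\phi_0(x)=1+O(x^2)$ and $\phi_1(x)=x+O(|x|^3)$.

The feature map $\Phi(x)=k(x-\cdot)$ has a $\varsigma$-Hölder second derivative. Its component orthogonal to $\Phi(0)$ and $\Phi'(0)$ is therefore $x^2e(x)$, with $e$ continuous and $\|e(x)-e_0\|\le C|x|^\varsigma$, where $e_0=e(0)$. Thus
$$\kappa(x,y)=\frac{\phi_0(x)\phi_0(y)}{\lambda_0}+\frac{\phi_1(x)\phi_1(y)}{\lambda_1}+x^2y^2\langle e(x),e(y)\rangle.$$
Since $e^{-\tau x^2/2}$ decreases in $\tau$, Chebyshev's association inequality gives
$$2x^2\langle e(x),e_0\rangle=k''(x)-\frac{k''(0)k(x)}{k(0)}\ge x^2\int\tau^2e^{-\tau x^2/2}\pi(d\tau)\ge cx^2\quad\text{on }\mathcal X.\tag{8}$$

**State variables.** Define the deterministic scales
$$d_t=(\tfrac14\log t)^a,\qquad\bar A_t=M+d_t,\qquad h_t=\big(\bar\beta_t/(t\bar A_t^2)\big)^{1/4}.$$
Since $2a>p$, we have $th_t^4=o(1)$. With $L_0=\|e_0\|^{-2}$, put
$$L_t=L_0+\sum_{i\le t}X_i^4,\qquad A_t=M+\frac1{L_t}\sum_{i\le t}d_iX_i^4,\qquad\delta_t=\frac{\bar A_t}{A_t}-1\ge0.$$
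Here $\bar A_t$ is roughly the true curvature at scale $h_t$, and $A_t$ will be the fitted curvature.

Let $\bar X$ be the mean of the first $t$ queries. Suppressing the index $t$, define
$$s^2=\frac{\lambda_1+\sum_{i\le t}(X_i-\bar X)^2}{t},\qquad\ell=\frac{\lambda_1}{ts^2},\qquad m=\frac{\bar X}s,\qquad n=\frac{\sum_{i\le t}(X_i-\bar X)X_i^2}{ts^3},$$
$$\rho=\frac{\bar\beta_t}{4tA^2s^4},\qquad q=\frac{\bar\beta_t\log t}{24A^2L},\qquad\omega=\delta n+2(1-\ell)m,\qquad z=\frac{X_{t+1}-\bar X}{s}.$$

**Good rounds.** Let $T_0$ be the largest $t$ with $t\bar\beta_t\le c_*M^2$, for a sufficiently small constant $c_*<\lambda_1^2$. Put $\rho_*=c_*/(8\lambda_1^2)$. Let $T_1=\lceil\exp(M^\vartheta)\rceil$, where $2/(p+1)<\vartheta<1/a$.

Because $a<4(p+1)/9$, we can fix $\delta_*\in(0,4)$ and $q_*>0$ with
$$q_*\delta_*>a,\qquad q_*(1+2\delta_*)<1+p.\tag{9}$$
Fix a small $\varepsilon>0$. A round $t\ge T_0$ is *good* if:

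- $\rho_*\le\rho\le2$, $|m|\le\varepsilon$ and $\delta\le\delta_*$;
- $|z_{t-1}|\le2$, when $t>T_0$;
- $|n|\le\varepsilon$, $|\rho-3/2|\le\varepsilon$ and $q\ge q_*$, when $t\ge T_1$.

**Lemma 3.** *With probability $1-o(1)$, the first $T_0$ queries equal $0$, and the following holds for every $t\ge T_0$. If rounds $T_0,\dots,t$ are good, then $|n|,|z|\le C$, and $z$ minimizes*
$$\Psi(y)=\big(\sqrt{1+y^2}-\sqrt\rho\,\big)^2+\omega y$$
*over $\mathbb R$ up to an additive error $o(1)$.*

*Proof.* **Initial rounds.** With probability $1-o(1)$, we have $|\sum_{i\le t}\epsilon_i|\le\sqrt M\,t$ for all $t$. If the first $t\ge1$ queries equal $0$, then
$$\mu_t(x)-\mu_t(0)\ge cMx^2,\qquad\sigma_t(x)-\sigma_t(0)\le C\sqrt t\,x^2.$$
For small $c_*$, the rule therefore stays at $0$ through round $T_0$.

**Consequences of goodness.** Suppose rounds $T_0,\dots,t$ are good. Then $A\asymp\bar A$, $s\asymp h$, and $|X_i|\le Ch_i=o(1)$ for $T_0<i\le t$. In particular, all these queries lie in $[-r,r]$. Also $h_i\le h_t(t/i)^{0.3}$, so
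$$\sum_{T_0<i\le t}h_i^j\Big(1+\log\frac ti\Big)\le Cth^j\quad(0\le j\le3),\qquad\sum_{i>T_0}h_i^{4+\varsigma}=o(1).\tag{10}$$
This gives $|n|\le C$.

For $h_i/\log i\le|x|\le Ch_i$ we have $\log(1/|x|)=\frac14\log i+O(\log\bar A_i)$. Using monotonicity of $F$ for smaller $|x|$, we obtain
$$|F(X_i)-d_iX_i^2|\le o(A)X_i^2+CAh_i^2/\log^2i,\qquad d_t-d_i\le o(A)\log(t/i).\tag{11}$$

**Noise.** Stop the following martingales just before $|X_i|\le Ch_i\mathbf 1\{i>T_0\}$ first fails. With probability $1-o(1)$, for all $t\ge T_0$ and $j=0,1$,
$$\Big|\sum_{i\le t}\epsilon_i\phi_j(X_i)\Big|\le\bar\beta_t^{1/4}\sqrt t\,h^j=o(t\bar Ah^{2+j}),$$
$$\Big|\sum_{i\le t}\epsilon_iX_i^2\Big|\le2\sqrt M\,L_t,\qquad\Big\|\sum_{i\le t}\epsilon_iX_i^2(e(X_i)-e_0)\Big\|\le\sqrt M.$$
For the first bound, the sum of conditional variances is at most $Cth^{2j}$. Ville's inequality bounds the failure probability on the $k$th dyadic block by $2\exp(-ck^{p/2})$, which is summable.

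For the second, apply Doob's inequality to $\sum_i\epsilon_iX_i^2/L_i$, whose second moment is at most $1/L_0$, and then sum by parts. The third follows from Doob's inequality and (10).

**The posterior mean.** With $\phi=(\phi_0,\phi_1)^\top$, write
$$\mu_t(x)=2Mk(x)/k''(0)+u^\top\phi(x)+x^2\langle W,e(x)\rangle.$$
Put $U_i=F(X_i)-X_i^2\langle W,e(X_i)\rangle$ and $G=\operatorname{diag}(\lambda_0,\lambda_1)+\sum_i\phi(X_i)\phi(X_i)^\top$. The normal equations are
$$Gu=(2\lambda_1M,0)^\top+\sum_i\phi(X_i)(U_i+\epsilon_i),\tag{12}$$
$$W=\sum_iX_i^2e(X_i)\big(U_i+\epsilon_i-u^\top\phi(X_i)\big).\tag{13}$$
After its second row and column are divided by $s$, the matrix $G$ becomes
$$t\begin{pmatrix}1&m\\m&1+m^2\end{pmatrix}+o(t).\tag{14}$$
Since $ts^2\ge\lambda_1$, equations (10) and (12) give $|u_0|+h|u_1|\le C(A+\|W\|)h^2$.

The terms involving $u$ in (13) therefore total $O((A+\|W\|)th^4)=o(A+\|W\|)$. By (10) and the noise bounds, replacing $e(X_i)$ by $e_0$ in the other terms also costs $o(A+\|W\|)$. Using (11), equation (13) becomes
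$$W+(L-L_0)\langle W,e_0\rangle e_0=(A-M+o(A))\,Le_0+o(A+\|W\|).$$
The inverse of the operator on the left has norm at most one and maps $Le_0$ to $L_0e_0$. Hence $W=(A-M)L_0e_0+o(A)$. Together with (8), this gives
$$\mu_t(x)-\mu_t(0)=u_1x+A\,\zeta_t(x)\,x^2,\tag{15}$$
where $\zeta_t\ge c$ on all of $\mathcal X$, and $\zeta_t(x)=1+o(1)$ for $|x|\le Cs$.

By (11), $U_i=\delta AX_i^2+o(A)h_i^2(1+\log(t/i))$ for $i>T_0$. Subtracting $\bar X$ times the first equation of (12) from the second gives
$$\frac{u_1}{As}=\delta n-\frac{2\ell mM}{A}+o(1)=\omega-2m+o(1).\tag{16}$$
The last step holds because $A/M=1+o(1)$ for $t\le T_1$, while $\ell=o(1)$ for $t\ge M^3$.

**The posterior variance.** Let $\sigma^\circ(x)^2=\phi(x)^\top G^{-1}\phi(x)$, the posterior variance in the model with only the features $\phi_0,\phi_1$. Then $\sigma_t\ge\sigma^\circ$. For an upper bound, use the linear predictor with weights $l_i=\phi(x)^\top G^{-1}\phi(X_i)$. By (10) and (14),
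$$\sigma_t(x)\le\sigma^\circ(x)+Cx^2+C\sum_i|l_i|X_i^2\le\sigma^\circ(x)+C(x^2+s^2).$$
Since $ts^4=o(1)$, it follows that $t\sigma_t^2(\bar X+sy)=1+y^2+o(1)$ for bounded $y$. On all of $\mathcal X$ it follows that
$$\sqrt{\beta_t}\,\sigma_t(x)\le CA(s^2+s|x|)+o(A)x^2.$$

Combining the last bound with (15) shows that $\varphi_t(x)>\varphi_t(0)$ for $|x|\ge Cs$. Thus $|z|\le C$. For bounded $y$, equations (15) and (16) give
$$\frac{\varphi_t(\bar X+sy)}{As^2}=\text{const}+y^2+\omega y-2\sqrt{\rho(1+y^2)}+o(1).$$
This is $\Psi(y)+o(1)$, up to a term that does not depend on $y$. ∎

### 4.3 The queries never leave

*Proof of Theorem 3.* Work on the event of Lemma 3. Round $T_0$ is good, with $\rho=2\rho_*+o(1)$ and $m=\delta=0$. Suppose all rounds through $t$ are good. The estimates below then apply to every step up to $t+1$, and we show that round $t+1$ is good.

On good rounds, $|\omega|\le6\varepsilon+o(1)$, because $\delta=o(1)$ before $T_1$. Every exact minimizer $y$ of $\Psi$ satisfies $\omega y\le0$ and $y^2\ge(\rho-1)_+$, with equality in the latter when $\omega=0$. By compactness of the parameter range, for small $\varepsilon$,
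$$\omega z\le o(1),\qquad(\rho-1)_+-o(1)\le z^2\le(\rho-1)_++\tfrac18.\tag{17}$$
Moreover, $z^2=(\rho-1)_++o(1)$ whenever $\omega=o(1)$.

Write $\mathsf Dy=t(y_{t+1}-y_t)$. The updates of a sample mean and covariance give, each up to $o(1)$,
$$\mathsf D\log\rho=1-2z^2,\qquad\mathsf Dm=z+\tfrac12m(1-z^2),$$
$$\mathsf Dn=z(z^2+2mz-1+\ell)-\tfrac12n(3z^2-1).\tag{18}$$
Here we used
$$A_{t+1}-A_t=(\bar A_{t+1}-A_t)X_{t+1}^4/L_{t+1},\tag{19}$$
which implies $\mathsf D\log A=o(1)$ and $\mathsf D\delta=o(1)$.

By (17), $|z|\le2$. Also, $\mathsf D\log\rho\ge1/5$ when $\rho\le5/4$, and $\mathsf D\log\rho<0$ when $\rho\ge7/4$. So $\rho$ stays in $[\rho_*,2]$, and $\rho\ge6/5$ from round $CT_0$ onward.

The sign of $z$ may oscillate, but it cancels in the combination $g=2n+m$. Whenever $\ell=o(1)$ and $z^2=1/2+o(1)$, equation (18) gives
$$\mathsf Dg=\tfrac52m-\tfrac14g+o(1).\tag{20}$$

**Rounds up to $T_1$.** In this range $A=M(1+o(1))$ and $\omega=2(1-\ell)m+o(1)$. The first $T_0$ queries equal zero, so $1-\ell\ge m^2T_0/t$. Since $\ell\le1/2$ for $t\ge CT_0$, we have $1-\ell\ge cm^2$ throughout.

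Fix any $\varepsilon'>0$. When $|m|\ge\varepsilon'$, the tilt $\omega$ has the sign of $m$ and is bounded away from zero. By (17) and (18),
$$\mathsf D|m|\le-\sqrt{(\rho-1)_+}+|m|/2+o(1).$$
So $|m|$ can grow to at most $C\varepsilon'$ before round $CT_0$. After that round, the right side is negative. As $\varepsilon'$ is arbitrary, $m=o(1)$, and hence $\omega=o(1)$.

Consequently $\mathsf D\log\rho=1-2(\rho-1)_++o(1)$. Since $M^3/T_0\to\infty$, for $t\ge M^3$ we obtain
$$\rho=\tfrac32+o(1),\qquad z^2=\tfrac12+o(1),\qquad X_{t+1}^4=(1+o(1))\frac{\bar\beta_t}{24\,tA^2}.\tag{21}$$
Since $g$ is bounded and $T_1/M^3\to\infty$, equation (20) gives $g=o(1)$ at $T_1$. Hence $n=o(1)$ there.

The queries before round $M^3$ contribute $o(1)$ to $L$, and $(\log T_1)^{p+1}/M^2\to\infty$. Summing (21) therefore gives $q=p+1+o(1)>q_*$ at $T_1$. This proves the induction step through round $T_1$.

**Rounds after $T_1$.** Put $\omega'=\delta n+2m=\omega+o(1)$. By (18),
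$$\mathsf D\omega'=z\,[\,2+\delta(z^2-1)\,]+O(\varepsilon)+o(1).$$
The bracket is at least $2-\delta_*(1/2+\varepsilon)-o(1)$. Since $\delta_*<4$, it is bounded away from zero for small $\varepsilon$.

If $|\omega'|\ge\varepsilon'$, then (17) shows that $z$ has the opposite sign and $|z|\ge1/2$. For small $\varepsilon$, therefore, $|\omega'|$ decreases. As $\varepsilon'$ is arbitrary, $\omega'$ remains $o(1)$.

It follows that $\mathsf D\log\rho=3-2\rho+o(1)$, so $\rho$ remains $3/2+o(1)$. It also follows that $m=-\delta g/(4-\delta)+o(1)$. Equation (20) becomes
$$\mathsf Dg=-\Big(\frac14+\frac{5\delta}{2(4-\delta)}\Big)g+o(1).$$
Thus $g$, $m$ and $n$ remain $o(1)$, and (21) continues to hold.

It remains to control $\delta$ and $q$. Substituting (21) into (19) and into the update of $L$ gives
$$(\log t)\,\mathsf D\log(1+\delta)\le a+o(1)-q\,(\delta+o(1)),$$
$$(\log t)\,\mathsf D\log q=1+p+o(1)-q\,(1+2\delta+o(1)).$$
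By (9), the first right side is negative when $\delta$ is near $\delta_*$ and $q\ge q_*$. The second is positive when $q$ is near $q_*$ and $\delta\le\delta_*$. Both logarithms change by $o(1)$ per round, so neither boundary is crossed.

Every round is therefore good. Hence $|X_t|\le Ch_t\le r$ for all $t>T_0$, and $X_t\to0$. ∎

## 5. Discussion

The closest earlier counterexample is due to Yarotsky (2013). He showed that noise-free expected improvement can miss the minimum under the squared exponential kernel. His argument relies on the posterior variance vanishing in unvisited regions. In Theorem 2, and in Theorem 3 for Matérn kernels, that variance stays positive and the exploration bonus diverges. The posterior mean diverges faster.

Vazquez and Bect (2010) proved that expected improvement samples densely under the no-empty-ball property, for RKHS objectives and for draws from the prior. They conjectured the same for all continuous objectives. Theorem 3 refutes the analogous statement for noisy GP-LCB, although it does not settle their conjecture. For draws from a Matérn prior, Wang (2026) shows that any positive multiple of $\log t$ suffices. His proof uses the telescoping of posterior variances that we use in Theorem 1(a).

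Adding a term of order $\sqrt t$ to $\sqrt{\beta_t}$ is a known response to a fixed uniform approximation error (Lattimore et al., 2020; Bogunovic and Krause, 2021), and Theorem 1(b) borrows that bias estimate. See Maran and Szepesvári (2026) for recent work on misspecified kernel bandits. The objective in Theorem 2 has zero approximation error, and nearly the same enlargement is still needed.

Kirschner et al. (2025) identify the unregularized prior-posterior-ratio set with the self-normalized sets of Abbasi-Yadkori et al. (2011). Lemma 1 carries out the corresponding calculation with the belief parameter. The width lower bounds of Lattimore (2023) and Hu and Simchi-Levi (2026) concern RKHS objectives under specially constructed adaptive designs, whereas here the optimizer chooses its own queries. The $t^{-1/4}$ scale of Section 4 also appears in linear bandits with curved action sets (Ben Yahmed et al., 2026).

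Three questions remain open.

- **The threshold for a fixed kernel.** Our criterion is exact over the class of local kernels. The extremal kernel depends on the schedule and has zero variance at countably many points. For Matérn-5/2, we do not settle schedules between $\log^8t$ and the series threshold.
- **Data-dependent inflation.** Theorem 2 covers data-dependent multipliers with a polynomial floor and a deterministic cap. It leaves room for rules that inflate heavily only on difficult objectives. The quadratic term in Lemma 1 is a candidate.
- **Hyperparameter tuning.** Our kernels stay fixed throughout the run. We do not know whether refitting the signal variance escapes both traps.
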